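# EXACT BEST SUBSET SELECTION UNDER A SPARSE COVARIANCE MATRIX, WITHOUT EIGENVALUE CONDITIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Consistency results for LASSO and its regularized versions require the covariates to be far from collinear. Best subset selection has no such requirement, but choosing $k$ of $p$ variables by enumeration takes about $p^k$ steps. We show that sparsity of the covariate covariance matrix is by itself enough to avoid this cost. We propose a method that returns a global minimizer of the $L_0$-penalized least squares criterion for every data set. If the unknown covariance matrix has at most $d$ nonzero entries per row and the sample size $n$ is at least of order $k^2\log p$, then with probability tending to one the method uses $np^2(2d)^{O(k)}$ operations. Nothing is assumed about the eigenvalues, the positions or sizes of the nonzero correlations, or the sizes of the regression effects. For bounded $d$ and $k=O(\log p)$, a variant runs in polynomial time with $n$ of order $k\log p$, and is selection-consistent at the optimal signal level. Under the randomized exponential time hypothesis, we prove that the factor $d^{\Omega(k)}$ is unavoidable. We also prove that selection requires time $p^{\Omega(k)}$ if it is the inverse covariance matrix that is sparse, even with five nonzero entries per row.

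*Key words and phrases:* Best subset selection, canonical correlation, collinearity, computational complexity, selection consistency, sparsity.

## 1. Introduction

Suppose that $n$ observations follow the linear model

$$y_i=x_i'\beta+\varepsilon_i,\quad i=1,\ldots,n, \tag{1.1}$$

where the $x_i$'s are independent copies of a $p$-dimensional vector $x$ with mean 0 and unknown covariance matrix $\Sigma$. The errors are independent of each other and of the $x_i$'s. An intercept, if present, can be removed by differencing pairs of observations. Let $\mathcal M=\{j:\beta_j\neq0\}$, and let $k\ge1$ be a known upper bound on $|\mathcal M|$. A method producing a set $\widehat{\mathcal M}$ is selection-consistent if $P(\widehat{\mathcal M}=\mathcal M)\to1$.

Write $y$ for the response vector, $X$ for the $n\times p$ design matrix, and $P_T$ for the projection onto the columns of $X$ indexed by $T$. Best subset selection minimizes

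$$J(T)=\|(I-P_T)y\|^2+\lambda|T|\quad\text{over } |T|\le k, \tag{1.2}$$

where $\lambda>0$. Its success is governed by the separation between the true model and its competitors,

$$\Delta=\min\left\{\frac{(u-\beta)'\Sigma(u-\beta)}{|\mathcal M\setminus \mathrm{supp}(u)|}:\ \|u\|_0\le k,\ \mathcal M\not\subset\mathrm{supp}(u)\right\}. \tag{1.3}$$

With noise level $\sigma$, it is consistent when $n\gtrsim k\log p$ and $n\Delta\gtrsim\sigma^2\log p$. No method can improve the order of the second condition in the minimax sense (Wainwright (2009); Gao and Aragam (2025)). However, (1.2) is NP-hard (Natarajan (1995)), and enumeration is conjecturally close to optimal in the worst case (Gupte and Vaikuntanathan (2021)).

Faster methods ask more of the design. LASSO needs the irrepresentable condition (Zhao and Yu (2006)), and marginal screening needs visible marginal effects (Fan and Lv (2008)). The guarantees for thresholded LASSO (Meinshausen and Yu (2009)) and splicing (Zhu et al. (2020)) use bounds on sparse eigenvalues. Li and Shao (2015) proposed the regularized LASSO in order to trade the first two conditions for sparsity of $\Sigma$ or of $\Omega=\Sigma^{-1}$. Following Bickel and Levina (2008), they measured sparsity by

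$$r_q(\Sigma)=\max_i\sum_j\left|\Sigma_{ij}/(\Sigma_{ii}\Sigma_{jj})^{1/2}\right|^q,\quad 0\le q<1,$$

where $r_0$ is the largest number of nonzero entries in a row. Their theorems also require bounded effects and $\|\Omega\|_1=o(n^{1/2})$, which is again an eigenvalue condition. This leaves open whether sparsity alone makes selection computationally feasible, and whether the different kinds of sparsity are interchangeable.

Other work covers particular structures. Das and Kempe (2008) and Bhathena et al. (2025) gave exact algorithms when the Gram matrix has a special graph, such as a tree. These do not apply to (1.2) here, because $X'X$ is typically dense even if $\Sigma$ is diagonal. Graphlet screening (Jin, Zhang, and Zhang (2014)) searches the connected subgraphs of a thresholded Gram matrix, so it uses only correlations large enough to be detected. Kelner et al. (2021, 2023, 2024) treated ill-conditioned designs with a known precision matrix of small treewidth, or with few outlying eigenvalues or latent factors. For general $\Sigma$, the algorithm of Kelner et al. (2023) takes time about $p^{k-\Omega(1/k)}$.

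We answer both questions. If $r_0(\Sigma)\le d$, then (1.2) can be solved exactly in $np^2(2d)^{O(k)}$ operations, whether or not $\Sigma$ is singular and whether or not the signal is strong. Under a standard complexity hypothesis the order of this exponent is optimal, and no such result holds under a bound on $r_0(\Omega)$, or on $r_q(\Sigma)$ with $q>0$.

Section 2 describes the method, and Section 3 states its guarantees. Section 4 compares the three sparsity conditions through lower bounds. Section 5 discusses limitations. The proofs are in the Appendix.

## 2. The Methodology

A natural plan is to estimate the graph of $\Sigma$ and then search its connected subgraphs. The following example shows the difficulty. Let $z_1,\ldots,z_4$ be independent standard normal variables, and let the first four components of $x$ be

$$z_1,\qquad z_1+\theta z_2,\qquad z_3+\theta z_2+\theta^2z_4,\qquad z_3.$$

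Let the other components be independent standard normal variables. For $\beta=\theta^{-2}(1,-1,1,-1,0,\ldots,0)'$ we have $x'\beta=z_4$. Here $r_0(\Sigma)=3$ and $\Delta\to1/4$ as $\theta\to0$, so the problem is statistically easy. Yet every proper subset of the four variables explains only $O(\theta^2)$ of the signal. The covariance joining $\{1,2\}$ to $\{3,4\}$ is $\theta^2$, which may be far below the sampling error.

The canonical correlation between $\{1,2\}$ and $\{3,4\}$, however, is $(1+\theta^2)^{-1/2}$. This suggests thresholding correlations between sets of variables.

For index sets $A$ and $B$, let $\hat\rho(A,B)=\|P_AP_B\|_2$ be the largest sample canonical correlation. Let $\rho(A,B)$ be its population version, taken to be 0 if either span is trivial. Fix $\eta\in(0,1/4]$ and put

$$\tau(a,b)=\eta\sqrt{ab}/k. \tag{2.1}$$

The proposed method, canonical block search (CBS), has two steps.

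**Step 1 (merging).** Every singleton is a *block*. For $s=2,\ldots,k$, the blocks of size $s$ are all unions $A\cup B$ of two disjoint blocks such that $|A|+|B|=s$ and $\hat\rho(A,B)>\tau(|A|,|B|)$. No block is ever discarded.

**Step 2 (search).** Let $w_T=(I-P_T)y$. A *move* is a pair $(T,B)$ such that $B$ is a block disjoint from $T$, $|T|+|B|\le k$, and

$$g(T,B)=\frac{\|P_Bw_T\|^2}{(1-\eta)|B|}\ \ge\ \lambda. \tag{2.2}$$

The *key* of the move is $J(T)-k\,g(T,B)$. Initially only the empty set is visited. At each stage, let $J^*$ be the least value of $J$ on the visited sets, and consider the unexecuted moves $(T,B)$ with $T$ visited. If none has key less than $J^*$, stop and return a visited set $\widehat{\mathcal M}$ attaining $J^*$. Otherwise execute one with the smallest key, that is, mark $T\cup B$ as visited.

Merging by canonical correlation is due to Bühlmann et al. (2013), who form a single partition of all $p$ variables. For a connected graph, that partition can collapse into one cluster. Our blocks overlap and have size at most $k$, so each candidate model has its own partition. Step 2 is a best-first branch and bound search. Its key is chosen so that the search provably stays near the true model.

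## 3. Asymptotic Results

The first two lemmas hold for all $X$ and $y$. The first is a block form of the eigenvalue bound that Das and Kempe (2011) used for greedy selection. Here the eigenvalue bound is produced by Step 1, so it need not be assumed.

**Lemma 1.** *Every set $U$ with $|U|\le k$ has a partition into blocks $B_1,\ldots,B_m$ such that*

$$\sum_{i=1}^m\|P_{B_i}w\|^2\ge(1-\eta)\|P_Uw\|^2\quad\text{for all } w\in\mathbb R^n. \tag{3.1}$$

**Lemma 2.** *For any family of blocks with the property in Lemma 1, Step 2 returns a global minimizer of* (1.2), *and every executed move has key less than $\min J$.*

It remains to bound the running time. Below, $C$ denotes constants that depend only on $\eta$ and on $K$ in (C1), and $C_1$ and $C_2$ are sufficiently large constants of this kind. "With high probability" means with probability at least $1-Cp^{-\eta/2}$, uniformly in $\Sigma$ and $\beta$. Let $S=X'X/n$. Let $\delta(U)$ be the least $\delta$ such that $|u'(S-\Sigma)u|\le\delta\,u'\Sigma u$ for all $u$ supported on $U$.

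**Lemma 3.** *Assume*

(C1) $\mathrm E\exp(u'x)\le\exp(K^2u'\Sigma u/2)$ *whenever* $\|u\|_0\le3k$.

*Then $|\hat\rho(A,B)-\rho(A,B)|\le2\delta(A\cup B)$ for all $A$ and $B$. If $n\ge Ck\log p$, then with high probability $\delta(U)\le C(|U|\log p/n)^{1/2}$ for all $|U|\le3k$.*

**Lemma 4.** *Assume*

(C2) $\mathrm E\exp(t\varepsilon_i)\le\exp(\sigma^2t^2/2)$ *for all $t$ and $i$, and* $(1-3\eta)\lambda\ge2\sigma^2\log p$.

*With high probability, every move $(T,B)$ with key less than $\min J$ satisfies*

$$\hat\rho(\mathcal M\cup T,B)>\frac\eta7\left(\frac{|B|}{k}\right)^{1/2}. \tag{3.2}$$

Condition (C1) holds with $K=1$ for every normal design. Since $\eta$ can be taken small, (C2) allows any penalty that exceeds the risk inflation penalty $2\sigma^2\log p$ of Foster and George (1994) by a fixed factor greater than one.

Our main result covers more than matrices with zeros. Define the *canonical degree* $D\ge1$ as the least integer with the following property: for every $A$ with $|A|\le2k$, there are at most $D$ pairwise disjoint sets $B$ with $|B|\le k$ and $\rho(A,B)>\eta/(20k)$.

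**Theorem 1.** *CBS returns a global minimizer of* (1.2) *for every data set. Assume* (C1), (C2), *and*

(C3) $n\ge C_1k^2\log p$.

*Let $d\ge1$ be an upper bound on $r_0(\Sigma)$. With high probability, CBS stops after*

$$O\left(nk^2p^2L^{2k}\right)\ \text{arithmetic operations},\qquad L=\min\{4ed,\ 8kD\}. \tag{3.3}$$

*Moreover, if $\Sigma_*\preceq\Sigma\preceq\kappa\Sigma_*$ for a nonnegative definite $\Sigma_*\ne0$ with $r_0(\Sigma_*)\le d_*$, then $D\le800\eta^{-2}\kappa d_*k^4$.*

CBS does not use $d$, $D$, or $\kappa$, and the sample size in (C3) does not depend on them. The growth condition in Theorem 1 of Li and Shao (2015) already implies (C3) for $k=|\mathcal M|$.

The last assertion shows that the result is stable under relative perturbations of a sparse matrix. Taking $\Sigma_*$ proportional to the identity, it also gives exact best subset selection in $np^2(2\kappa k)^{O(k)}$ operations for any $\Sigma$ with condition number $\kappa$. In that setting, Kelner et al. (2023, Theorem 3.2) proved that a small dictionary for sparse regression exists, but had no efficient way to compute it.

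If a bound on $r_0(\Sigma)$ is known, fewer observations can suffice.

**Theorem 2.** *Assume* (C1), (C2), $r_0(\Sigma)\le d$, *and*

(C3′) $n\ge C_2\{kd\log p+k^2\log(2d)\}$.

*Replace* (2.1) *by $\tau_d(a,b)=(\eta/8)\{\sqrt{ab}/k+(kd)^{-1/2}\}$. With high probability, CBS returns a global minimizer of* (1.2) *after $O(nk^2p^2(4ed)^{2k})$ arithmetic operations.*

Since the minimizer is exact, CBS inherits the statistical properties of best subset selection. The following ones are essentially known for exhaustive search, and we include a short proof.

**Corollary 1.** *In the setting of Theorem 1 or Theorem 2, let $\hat\beta$ be a least squares fit on $\widehat{\mathcal M}$. With high probability,*

$$(\hat\beta-\beta)'\Sigma(\hat\beta-\beta)\le20k\lambda/n.$$

*If also $\lambda\ge16\sigma^2\log p$ and $n\Delta\ge7\lambda$, then $\widehat{\mathcal M}=\mathcal M$ with high probability.*

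When $k\log(2d)=O(\log p)$, we therefore have a polynomial time method that needs only

$$n\gtrsim k\min(k,d)\log p\qquad\text{and}\qquad n\Delta\gtrsim\sigma^2\log p.$$

For bounded $d$, these are the conditions quoted in Section 1 for exhaustive search. In the ultra-high dimensional case, where $\log p$ is a power of $n$, they allow $k$ to be a power of $n$ as well.

## 4. Comparison of the Three Sparsity Conditions

We use the randomized exponential time hypothesis (ETH). It states that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{cN})$.

The lower bounds hold even under conditions favorable to the statistician. The covariates are $N(0,\Sigma)$ with $\Sigma$ positive definite, and the errors are $N(0,\sigma^2)$. A *selector* for a class of covariance matrices is a randomized algorithm that is given $k$ and the rational parameters $\Sigma$ and $\sigma$. It may request any number of observations to any accuracy, at one step per bit read. It must return $\mathcal M$ with probability at least $2/3$ whenever $\Sigma$ is in the class, $|\mathcal M|=k$, and $\Delta\ge\sigma^2$. Statistically, $O(k\log p)$ observations suffice for this. We write "poly" for an arbitrary fixed polynomial in $p$ and the bit length of the parameters.

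**Theorem 3.** *Under the randomized ETH, there are constants $c>0$ and $d_0$ such that the following hold for every function $F$.*

(i) *For each fixed $d\ge d_0$, no selector for $\{r_0(\Sigma)\le d\}$ runs in time $d^{ck}\,\mathrm{poly}$.*

(ii) *No selector for $\{r_0(\Sigma^{-1})\le5\}$ runs in time $F(k)\,p^{ck}\,\mathrm{poly}$.*

(iii) *For each fixed $q\in(0,1)$, no selector for $\{r_q(\Sigma)\le3\}$ runs in time $F(k)\,p^{ck}\,\mathrm{poly}$.*

Part (i) shows that the exponent $k\log d$ in Theorems 1 and 2 has the right order. Its instances can be padded with independent irrelevant variables. Hence, for fixed $d\ge d_0$, the polynomial time range $k=O(\log p)$ cannot be enlarged.

Parts (ii) and (iii) separate conditions that play parallel roles in the theory of the regularized LASSO. Zeros in $\Sigma$ remove $k$ from the exponent of $p$. Zeros in $\Omega$ do not, and neither do entries of $\Sigma$ that are merely small. For these two classes, some further assumption, such as the bound on $\|\Omega\|_1$ of Li and Shao (2015), is needed by every efficient method. Kelner et al. (2021) showed that sparse precision matrices can defeat preconditioned LASSO. Part (ii) applies to all selection algorithms.

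## 5. Discussion

Our results are theoretical, and we have not studied the numerical performance of CBS. The operation counts refer to exact arithmetic. Condition (C1) concerns sparse linear combinations, so it is stronger than a tail condition on single covariates. The choice of $\lambda$ requires an upper bound on $\sigma$. Under a pervasive common factor, $D$ is of order $p$, and CBS remains exact but (3.3) gives no gain.

Two questions remain open. First, Theorem 3 concerns selection, and does not exclude polynomial time prediction under a sparse $\Sigma$ when $k$ is much larger than $\log p$. Second, we do not know whether the factor $\min(k,d)$ in the sample size is needed when $d$ grows. For $d$ of order $k$, Kelner et al. (2024) give evidence that polynomial time prediction needs about $k^2$ observations.

## Appendix: Proofs

**Proof of Lemma 1.** Take a partition of $U$ into blocks with the fewest parts. One exists because singletons are blocks. For $i\ne j$ we have $\hat\rho(B_i,B_j)\le\tau(|B_i|,|B_j|)$, since otherwise $B_i\cup B_j$ would be a block. Hence, for $v_i$ in the range of $P_{B_i}$,

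$$\Big\|\sum_iv_i\Big\|^2\ge\sum_i\|v_i\|^2-\frac\eta k\Big(\sum_i|B_i|^{1/2}\|v_i\|\Big)^2\ge(1-\eta)\sum_i\|v_i\|^2. \tag{A.1}$$

Write $v=P_Uw$ as such a sum. Then

$$\|v\|^2=\sum_iw'v_i\le\Big(\sum_i\|P_{B_i}w\|^2\Big)^{1/2}(1-\eta)^{-1/2}\|v\|,$$

which gives (3.1). ∎

**Proof of Lemma 2.** Let $U$ be a minimizer, partitioned as in Lemma 1. Consider any stage at which $U$ has not been visited. Let $T$ be a largest visited set that is a union of some of the $B_i$'s, possibly the empty union. Put $j=|U\setminus T|$, so that $1\le j\le k$. Then

$$\|P_Uw_T\|^2=\|w_T\|^2-\|w_U\|^2=J(T)-J(U)+\lambda j.$$

The blocks inside $T$ are orthogonal to $w_T$, and the other blocks have total size $j$. By (3.1), some $B_i$ disjoint from $T$ satisfies

$$g(T,B_i)\ge\frac{J(T)-J(U)}{j}+\lambda\ge\lambda.$$

Thus $(T,B_i)$ is a move, and its key is at most $J(T)-j\,g(T,B_i)\le J(U)-\lambda j<\min J$. It has not been executed, by the choice of $T$. So the search cannot stop before visiting $U$. It does stop, since there are finitely many moves.

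While $J^*>\min J$, the same argument shows that the smallest available key is less than $\min J$. Once $J^*=\min J$, the stopping rule permits only such keys. ∎

**Proof of Lemma 3.** Let $\delta=\delta(A\cup B)$. We may assume $\delta<1$. Take $u$ supported on $A$ and $v$ supported on $B$, with $u'\Sigma u=v'\Sigma v=1$. The norm of a symmetric bilinear form equals that of its quadratic form, so $|u'Sv-u'\Sigma v|\le\delta$. Also $|(u'Su\cdot v'Sv)^{1/2}-1|\le\delta$. The sample correlation, which is at most 1 in absolute value, therefore differs from $u'\Sigma v$ by at most $2\delta$. Maximizing over $u$ and $v$ gives the first claim.

Fix $U$ with $|U|\le3k$. Combinations with variance zero vanish almost surely. By (C1), an orthonormal basis for the span of $\{x_j:j\in U\}$ is an isotropic sub-Gaussian vector of dimension at most $|U|$. The standard bound for its sample covariance matrix (Vershynin (2018), Theorem 4.6.1 and its proof) states that

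$$P\left[\delta(U)>C\{(|U|+t)/n\}^{1/2}\right]\le2e^{-t}\quad\text{if } t\ge0 \text{ and } |U|+t\le n. \tag{A.2}$$

Take $t=2|U|\log p$ and sum over nonempty $U$. The total failure probability is at most $2\sum_{s\ge1}p^{-s}\le4/p$. ∎

**Proof of Lemma 4.** Condition on $X$. Let $Q$ be a projection of rank at most $a$, let $z\sim N(0,I_n)$ be independent of $\varepsilon$, and let $0<\theta<1$. By (C2),

$$\mathrm E\exp\Big(\frac{\theta\|Q\varepsilon\|^2}{2\sigma^2}\Big)=\mathrm E\exp\Big(\frac{\sqrt\theta\,z'Q\varepsilon}{\sigma}\Big)\le\mathrm E\exp\Big(\frac{\theta\|Qz\|^2}2\Big)\le(1-\theta)^{-a/2}. \tag{A.3}$$

Take $\theta=1-\eta/3$. Then $\theta(1-2\eta)\lambda/(2\sigma^2)\ge(1+\eta/2)\log p$. By Markov's inequality and a union bound,

$$\|P_A\varepsilon\|^2\le(1-2\eta)\lambda|A|\quad\text{for all } A, \tag{A.4}$$

except with probability at most $\sum_{a\ge1}\{(3/\eta)^{1/2}p^{-\eta/2}\}^a$. So (A.4) holds with high probability, and we now assume it.

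For $|T|\le k$, write $w_T=\varepsilon+h$, where $h=X\beta-P_Ty$ lies in the range of $P_{\mathcal M\cup T}$. Since $2|\varepsilon'h|\le\|h\|^2/2+2\|P_{\mathcal M\cup T}\varepsilon\|^2$,

$$J(T)\ge\|\varepsilon\|^2+\|h\|^2/2-4k\lambda,\qquad \min J\le J(\mathcal M)\le\|\varepsilon\|^2+k\lambda. \tag{A.5}$$

Let $(T,B)$ be a move with key less than $\min J$, and put $g=g(T,B)\ge\lambda$. By (A.5),

$$\|h\|^2<2kg+10k\lambda\le12kg.$$

By (2.2) and (A.4),

$$\|P_Bh\|\ge\|P_Bw_T\|-\|P_B\varepsilon\|\ge(|B|g)^{1/2}\left(\sqrt{1-\eta}-\sqrt{1-2\eta}\right)\ge\frac\eta2(|B|g)^{1/2}.$$

Thus $h\ne0$, and $\hat\rho(\mathcal M\cup T,B)\ge\|P_Bh\|/\|h\|\ge\eta\{|B|/(48k)\}^{1/2}$. This implies (3.2). ∎

**Proof of Theorem 1.** Exactness follows from Lemmas 1 and 2. For the running time, work on the events of Lemmas 3 and 4.

Let $1\le a=|A|\le2k$ and $1\le b=|B|\le k$. Since $a+b\le2ab$, (C3) gives $|\hat\rho(A,B)-\rho(A,B)|\le\tau(a,b)/20$. The right side of (3.2) is at least $\tau(2k,|B|)/10$. Therefore

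$$\rho(A,B)>\eta/(20k) \tag{A.6}$$

whenever $A$ and $B$ are merged in Step 1, and whenever $(T,B)$ is executed and $A=\mathcal M\cup T$.

For each of the two values of $L$, we show that at most $L^s$ blocks of size $s$ contain a given index, and that at most $L^k$ sets are visited.

*The case $L=4ed$.* Let $G$ be the graph joining $i\ne j$ when $\Sigma_{ij}\ne0$. Sets with $\rho(A,B)>0$ either intersect or are joined by an edge. By (A.6) and induction, every block is connected in $G$. Likewise, for every visited $T$, the set $\mathcal M\cup T$ belongs to

$$\mathcal W=\{W\supset\mathcal M:\ |W\setminus\mathcal M|\le k,\ \text{every component of } G[W]\text{ meets }\mathcal M\}.$$

We use a standard count of connected sets. Given $R$, consider a set $W\supset R$ with $|W\setminus R|=j$, all of whose components meet $R$. Explore $W$ by breadth-first search from $R$, in a fixed order. Give each processed vertex $d$ slots listing its neighbors, and mark the slots at which a new vertex of $W$ is found. The marks determine $W$, so there are at most $\binom{d(|R|+j)}{j}$ such sets. It follows that

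$$\#\{\text{connected sets of size } s \text{ containing } i\}\le\binom{ds}{s-1}\le(ed)^s,\qquad|\mathcal W|\le\sum_{j\le k}\binom{2kd}j\le(2ed)^k. \tag{A.7}$$

A set $T$ is determined by $\mathcal M\cup T$ and $\mathcal M\cap T$. So at most $(4ed)^k$ sets are visited.

*The case $L=8kD$.* For $|A|\le2k$, take a maximal family of disjoint sets $B$ of size at most $k$ that satisfy (A.6). Let $N(A)$ be their union. Then $|N(A)|\le kD$, and $N(A)$ meets every $B$ of size at most $k$ that satisfies (A.6).

Let $b_s$ be the largest number of blocks of size $s$ that contain one index. For $s\ge2$, a block containing $i$ has the form $A\cup B$, where $i\in A$ and $B$ meets $N(A)$. Thus

$$b_1=1,\qquad b_s\le kD\sum_{a=1}^{s-1}b_ab_{s-a}.$$

Comparison with the Catalan recursion gives $b_s\le(4kD)^{s-1}$.

From a visited $T$, at most $kDb_s\le(4kD)^s$ moves with $|B|=s$ are executed, because $B$ must meet $N(\mathcal M\cup T)$. There are $2^k$ sequences of positive integers with sum at most $k$. So at most $(8kD)^k$ sets are visited.

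*Operation count.* Step 1 tests at most $k^2p^2L^k\le p^2L^{2k}$ pairs. There are at most $2pL^k$ blocks. The moves from a set are generated once, on its first visit, so Step 2 scores at most $2pL^{2k}$ pairs. Given orthonormal bases $Q_A$ and $Q_B$, we have $\hat\rho(A,B)\le\tau$ exactly when $\tau^2I-Q_A'Q_BQ_B'Q_A$ is nonnegative definite. Each test or score therefore takes $O(nk^2)$ operations. Keeping the sets and keys in balanced search trees adds $O(k^2\log p)$ operations per pair. This proves (3.3).

*The bound on $D$.* Suppose that $D'$ disjoint sets of size at most $k$ satisfy (A.6) with the same $A$. Each is joined to fewer than $kd_*$ of the others in the graph of $\Sigma_*$. So we can choose $m\ge D'/(kd_*)$ of them, $B_1,\ldots,B_m$, no two of which are joined.

Let $u_i$ be supported on $B_i$, satisfy $u_i'\Sigma u_i=1$, and attain $\rho(A,B_i)$. For all real $c_i$,

$$\mathrm{Var}\Big(\sum_ic_i\,x'u_i\Big)\le\kappa\sum_ic_i^2\,u_i'\Sigma_*u_i\le\kappa\sum_ic_i^2.$$

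By duality, $\sum_i\mathrm{Cov}(\xi,x'u_i)^2\le\kappa$ for every $\xi$ with variance one. Summing over an orthonormal basis for the span of $\{x_j:j\in A\}$ gives $\sum_i\rho(A,B_i)^2\le2k\kappa$. Hence $m\le800\eta^{-2}\kappa k^3$, and the bound follows. ∎

**Proof of Theorem 2.** We claim that the following hold with high probability.

(a) $2\delta(A\cup B)\le\tau_d(|A|,|B|)$ for all connected $A$ and $B$ of size at most $k$.

(b) $2\delta(W\cup B)\le\eta/(7\sqrt k)$ for all $W\in\mathcal W$ and all connected $B$ of size at most $k$.

(c) $\delta(U)\le\eta/4$ for all $|U|\le k$.

By (A.7), at most $p^2(ed)^{a+b}$ pairs in (a) have sizes $a$ and $b$. Apply (A.2) with $t=3\log p+(a+b)\log(2ed)$. Except with total probability $2/p$,

$$\delta(A\cup B)\le C(\log p/n)^{1/2}+C\{ab\log(2d)/n\}^{1/2},$$

and (C3′) gives (a). There are at most $2p(2ed)^{2k}$ pairs in (b). Taking $t=2\log p+2k\log(2ed)$ gives $\delta(W\cup B)\le C[\{\log p+k\log(2d)\}/n]^{1/2}$ except with probability $4/p$, and (C3′) gives (b). Lemma 3 gives (c).

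By (a) and induction, every block is connected. We next recover Lemma 1. Partition $U$ into as few blocks as possible. By (a), $\rho(B_i,B_j)\le2\tau_d(|B_i|,|B_j|)$ for $i\ne j$. Also $\rho(B_i,B_j)=0$ except for at most $kd$ ordered pairs.

The matrix of these off-diagonal correlations is thus dominated entrywise by the sum of two nonnegative matrices. The first has entries $\eta(|B_i||B_j|)^{1/2}/(4k)$. The second has at most $kd$ nonzero entries, each equal to $\eta/(4\sqrt{kd})$. Each has Frobenius norm at most $\eta/4$. So, for $u=\sum_iu_i$ with $u_i$ supported on $B_i$, we have $u'\Sigma u\ge(1-\eta/2)\sum_iu_i'\Sigma u_i$. By (c),

$$u'Su\ge\frac{(1-\eta/4)(1-\eta/2)}{1+\eta/4}\sum_iu_i'Su_i\ge(1-\eta)\sum_iu_i'Su_i.$$

This is the conclusion of (A.1). Hence (3.1) holds, and Lemma 2 applies.

The proof of Lemma 4 does not involve the merging threshold. If $(T,B)$ is executed and $\mathcal M\cup T\in\mathcal W$, then (3.2) and (b) give $\rho(\mathcal M\cup T,B)>0$. Thus $\mathcal M\cup T\cup B\in\mathcal W$. By induction, the counts for $L=4ed$ in the proof of Theorem 1 remain valid. ∎

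**Proof of Corollary 1.** By Lemma 3, we may assume that $\delta(U)\le1/2$ for all $|U|\le2k$. For $T=\widehat{\mathcal M}$, (A.5) gives $\|X(\hat\beta-\beta)\|^2\le10k\lambda$. This proves the first claim.

For $T\ne\mathcal M$ with $|T|\le k$, let $a=|\mathcal M\setminus T|$ and $b=|T\setminus\mathcal M|$. The projection $Q_T=P_{\mathcal M\cup T}-P_{\mathcal M\cap T}$ has rank at most $a+b$, and at most $p^j$ sets have $a+b=j$. Apply (A.3) with $\theta=3/4$. Except with probability at most $\sum_{j\ge1}(2p^{-1/2})^j$, we have $\|Q_T\varepsilon\|^2\le(a+b)\lambda/4$ for all $T$.

The vector $f_T=(I-P_T)X\beta$ lies in the range of $P_{\mathcal M\cup T}-P_T$, and $\|f_T\|^2\ge na\Delta/2$. Also

$$\|w_T\|^2-\|w_{\mathcal M}\|^2\ge\|f_T\|^2+2\varepsilon'f_T-\|(P_T-P_{\mathcal M\cap T})\varepsilon\|^2\ge\|f_T\|^2/2-2\|Q_T\varepsilon\|^2.$$

Therefore $J(T)-J(\mathcal M)\ge a(n\Delta/4-3\lambda/2)+b\lambda/2>0$. ∎

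**Proof of Theorem 3.** *A hard problem.* We use two published results.

- Under the randomized ETH, 3-SAT has no randomized $O(2^{c'N})$ algorithm, for some $c'>0$, even on formulas with at most one satisfying assignment (Calabro et al. (2008)).
- For each $\gamma>0$, a 3-CNF formula can be rewritten in time $2^{\gamma N}N^{O(1)}$ as a disjunction of at most $2^{\gamma N}$ such formulas on the same variables, in each of which every variable occurs at most $c(\gamma)$ times (Impagliazzo, Paturi, and Zane (2001)).

The rewriting preserves the property of having at most one solution. Replace each clause by the equation

$$\text{sum of its literals}=1+v_1+2v_2,$$

with two new binary variables $v_1,v_2$. The equation is solvable exactly when the clause is true, and it then determines $v_1$ and $v_2$. Taking $\gamma<c'/2$, we obtain constants $c_0\in(0,1)$ and $c_1$ for which the following problem has no randomized $O(2^{c_0N})$ algorithm:

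> Given a system $H\alpha=b$ with bounded integer entries, at most $c_1$ nonzero entries in each row and column of $H$, and exactly one solution $\alpha\in\{0,1\}^N$, find $\alpha$.

*From the system to a selection problem.* In each part we construct, in time polynomial in $p\ge N$, a rational matrix $\Sigma_0\succeq0$ and a rational vector $u_0$ with two properties.

(P1) Exactly one vector $\beta$ with $\|\beta\|_0\le k$ satisfies $\Sigma_0(\beta-u_0)=0$. It has $k$ nonzero entries and polynomial bit length, and its support reveals $\alpha$.

(P2) For each rational $\theta>0$, one can compute in polynomial time a positive definite $\Sigma$ in the required class with $\Sigma_0\preceq\Sigma\preceq\Sigma_0+\theta I$.

By (P1), the squared $\Sigma_0$-distance from $\beta$ to the vectors supported on $T$ is positive whenever $|T|\le k$ and $\mathcal M\not\subset T$. It is a ratio of two Gram determinants with entries of polynomial bit length, so it is at least $2^{-p^{O(1)}}$. Without knowing $\beta$, we can therefore choose $\sigma$ of polynomial bit length such that $\Delta\ge\sigma^2$ for every $\Sigma\succeq\Sigma_0$.

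Run the selector on simulated observations $x\sim N(0,\Sigma)$ and $y=x'u_0+\varepsilon$. The Kullback–Leibler divergence between one such observation and one from (1.1) is

$$\frac{(u_0-\beta)'\Sigma(u_0-\beta)}{2\sigma^2}\le\frac{\theta\|u_0-\beta\|^2}{2\sigma^2}.$$

By Pinsker's inequality, a $\theta$ of polynomial bit length makes the total variation distance for $2^N$ observations less than $1/100$. Normal vectors can be simulated to any requested accuracy in polynomial time, with negligible failure probability. A proposed $\alpha$ can be checked, so the run can be repeated. Thus a selector with running time $t_*\le2^N$ solves the system in time $O((pt_*)^{C_0})$, for an absolute constant $C_0\ge1$. We take $c=c_0/(8C_0)$.

*The basic design.* Split the $N$ unknowns into $k$ groups of size at most $t$, and let $H_i$ consist of the columns of $H$ in group $i$. Let $z$, $\xi$, and $\zeta$ be independent standard normal vectors. For each group $i$ and each binary assignment $a$ to that group, define

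$$x_{i,a}=z'H_ia+\xi_i+\zeta_i,\qquad\text{and put}\qquad f=z'b+\sum_{i=1}^k(\xi_i+\zeta_i). \tag{A.8}$$

Suppose that $f$ is a linear combination of at most $k$ of the $x_{i,a}$'s. The coefficients of the $\zeta_i$'s force it to use exactly one variable from each group, with coefficient 1. The coefficients of $z$ then show that the chosen assignments solve $H\alpha=b$. Conversely, the solution gives such a combination.

So (P1) holds, with $\Sigma_0$ the covariance matrix of the $x_{i,a}$'s and $u_0$ any solution of $x'u_0=f$ found by Gaussian elimination.

*Part* (i). Take $t=\lfloor(\log_2d)/2\rfloor$, $k=\lceil N/t\rceil$, and $\Sigma=\Sigma_0+\theta I$. A group shares a row of $H$ with at most $c_1^2t$ other groups. Hence $r_0(\Sigma)\le(1+c_1^2t)2^t\le d$ for $d\ge d_0$, and (P2) holds.

Here $p=O(N)$ and $d^{ck}=O(2^{4cN})$. A selector as in (i) would solve the system in time $2^{c_0N/2}N^{O(1)}$, a contradiction.

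*Part* (ii). Fix a large $k$ and take $t=\lceil N/k\rceil$. We encode the sums in (A.8) by local linear constraints, a device also used by Kelner et al. (2021).

Compute each $x_{i,a}$ by adding its nonzero terms one at a time, with $\zeta_i$ added last. For each term introduce two covariates: a copy of the component of $(z,\xi,\zeta)$ used in that term, and the partial sum up to that term. The possible values of the new covariate vector form the null space of an integer matrix $R$, whose rows state two kinds of relations:

- each partial sum equals the preceding one, or 0 for the first, plus a multiple of its copy;
- consecutive copies of the same component are equal.

Each covariate shares a relation with at most four others. So $I+mR'R$ has at most five nonzero entries per row, for every $m>0$.

Let $\Sigma_0$ be the orthogonal projection onto the null space of $R$, and let $\Sigma=(I+mR'R)^{-1}$. The product of the nonzero eigenvalues of $R'R$ is a positive integer, so each of them is at least $\{\mathrm{tr}(R'R)\}^{-p}$. Thus (P2) holds with $m=\theta^{-1}\{\mathrm{tr}(R'R)\}^p$.

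Let $u_0$ express $f$ through the copies. Then $\Sigma_0(u-u_0)=0$ exactly when $u$ represents $f$ as a linear form in $(z,\xi,\zeta)$. The covariates involving $\zeta_i$ are its copies and the complete sums of group $i$. These $k$ families are disjoint, so a representation with at most $k$ terms uses one member of each and nothing else. Since $\xi_i$ must also appear, the member used is a complete sum. Property (P1) now follows from the basic design.

For large $N$ we have $p\le2^{2N/k}$. A selector as in (ii) would solve the system in time $O(2^{c_0N/2+O(N/k)})$, where the constant in $O(N/k)$ does not depend on $k$. This is a contradiction when $k$ is large enough.

*Part* (iii). Start from the basic design, with $k$ fixed and $t=\lceil N/k\rceil$. Replace each variable $x_j$ by the pair $\omega_j$ and $\omega_j+\nu x_j$, where the $\omega_j$'s are new independent standard normal variables and $\nu>0$ is rational.

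A representation of $f$ must give opposite coefficients to the two members of each pair. So (P1) holds with $2k$ in place of $k$. Correlations between different pairs are at most $\nu^2\max_j\mathrm{Var}(x_j)$ in absolute value. A value of $\nu$ with $O(q^{-1}\log p)$ bits therefore gives $r_q\le3$. Adding $\theta I$ cannot increase absolute correlations, so (P2) holds. Again $p\le2^{2N/k}$ for large $N$, so $p^{2ck}\le2^{4cN}$, and the contradiction follows as in part (ii). ∎
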